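# A Sharp Penalty Threshold for Pre-dual Total Variation Splitting on Staggered Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty and augmented Lagrangian splitting methods of Hintermüller, Rautenberg and Hahn for total variation denoising on the unit square are analysed in their staggered grid implementation. There the projection step is carried out component by component with interpolated norms, and it is no longer non-expansive. An exact identity replaces this property and gives a mesh-independent bound for the mean square distance of the iterates from the solution in $BV$. Let $h$ be the mesh size and $q\ge1$ the penalty parameter, and suppose that the errors due to damping and penalization vanish. Then the methods converge, for all initial values and uniformly on bounded sets of data in $C^{0,\sigma}$, if and only if $qh^{1+\sigma}\to0$. Here $0\le\sigma\le1$, and $\sigma=0$ means bounded data. If $qh^2\to\infty$, then even for a noise-free straight edge of sufficient contrast the undamped methods have Lyapunov stable fixed points that approximate the reconstructions for all smaller regularization parameters. The identity also proves convergence, for fixed $q$, of a marker-and-cell scheme for stationary Bingham flow in a square.

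## 1. Introduction

For $f\in L^2(\Omega)$, $\Omega=(0,1)^2$ and $\alpha>0$, the denoising model of Rudin, Osher and Fatemi [14] (the TV-problem) is

$$\bar u=\arg\min_{u\in BV(\Omega)}\ \tfrac12\int_\Omega|u-f|^2+\alpha|\mathcal Du|(\Omega).\tag{1}$$

Hintermüller, Rautenberg and Hahn [8] asked which splitting methods for (1) remain meaningful in function space, with mesh-independent solvers as the goal. They proposed to split the Fenchel pre-dual problem, which minimizes $\|\operatorname{div}\mathbf s+f\|_{L^2}$ over $\mathbf s\in H_0(\operatorname{div})$ with $|\mathbf s|\le\alpha$. Their methods alternate a linear elliptic solve, involving a penalty parameter $q$, with a pointwise projection. They proved convergence of a damped penalty method in function space and implemented the methods on a staggered grid. Whether the implemented methods approximate $\bar u$ was not established.

The difficulty is that a staggered grid stores the two components of $\mathbf s$ at different points. In [8] the missing component is interpolated, the resulting vector is projected, and only the stored component is kept. This operation is not the projection onto any convex set. Heuristically, for large $q$ its fixed point equation only asks that $\mathbf s$ have length $\alpha$, and a stored component of the right sign, wherever $u$ jumps. The alignment of $\mathbf s$ with $\nabla u$ has to come from elsewhere.

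The error analyses known to us do not address this. They concern convex discrete problems, obtained by finite differences [3, 15] or finite elements [1, 4]. The closest discretization is that of Condat [6], who imposes the interpolated bounds of [8] as a convex constraint; Chambolle and Pock [5] proved its $\Gamma$-convergence. The closest algorithmic result is the grid-independent rate of Jacobs, Léger, Li and Osher [9], which requires exact proximal steps. Staggered schemes with interpolated norms are also used for viscoplastic flow [12, 13].

We determine exactly when the implemented methods converge uniformly on classes of data. Provided that the damping and penalization errors vanish, the condition is

$$qh\to0\quad\text{for bounded data},\qquad qh^2\to0\quad\text{for Lipschitz data},$$

and $qh^{1+\sigma}\to0$ on the Hölder scale in between. Increasing $q$ on a given grid, which improves the approximation in function space, therefore eventually destroys consistency. The comparisons in [8, section 4.4] end at $q=2^{25}$ with $h=2^{-7}$, far beyond the threshold. This does not show that the images computed there are wrong. It shows that in this regime even a zero residual does not certify a solution of (1).

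Section 2 describes the methods and proves the underlying identity. Section 3 contains the error bound. Section 4 shows that the threshold is sharp (Corollary 4.2) and treats a straight edge. Section 5 applies the identity to Bingham flow.

Three ingredients are classical. These are the telescoping estimate for splitting methods [11], comparison with mollified solutions [9, 15], and testing with a Laplacian to gain regularity (see [2], and [10] for the TV-problem). The new observation is that one particular discrete Laplacian can be used with the componentwise projection, and that it controls the failure of this map to be a projection.

**Notation.** Dividing $f$ and all unknowns by $\alpha$, we assume $\alpha=1$. This does not change $q$. We extend functions evenly, and vector fields by the corresponding reflection, to the torus $\mathbb T=(\mathbb R/2\mathbb Z)^2$. Integrals over $\mathbb T$ are divided by 4. Then $\langle\cdot,\cdot\rangle$, $\|\cdot\|_p$, $\|\cdot\|=\|\cdot\|_2$ and the total variation $TV$ keep their values on $\Omega$. For $0<\sigma\le1$, $\mathcal B_\sigma(M)$ is the closed ball of radius $M$ in $C^{0,\sigma}(\bar\Omega)$, and $\mathcal B_0(M)$ is the corresponding ball in $L^\infty(\Omega)$.

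By duality [7, 8] there is $\bar{\mathbf s}\in H_0(\operatorname{div})$ with

$$|\bar{\mathbf s}|\le1,\qquad\operatorname{div}\bar{\mathbf s}=\bar u-f,\qquad\langle f-\bar u,\bar u\rangle=TV(\bar u).\tag{2}$$

In particular $\|\bar u\|\le\|f\|$ and $TV(\bar u)\le\|f\|^2$. Truncation gives $\|\bar u\|_\infty\le\|f\|_\infty$.

## 2. Pre-dual splitting on the staggered grid

### 2.1. Finite difference operators and the algorithm

Divide $\Omega$ into square cells of side $h=1/N$. Cell functions are identified with piecewise constant functions. We write $\Pi_h$ for cell averaging and $f_h=\Pi_hf$.

An edge $e$ has midpoint $x_e$. We put $(\mathbf n_e,\boldsymbol\tau_e)=(\mathbf e_1,\mathbf e_2)$ if $e$ is vertical and $(\mathbf n_e,\boldsymbol\tau_e)=(\mathbf e_2,\mathbf e_1)$ if it is horizontal. An edge function $w$ stores the $\mathbf n_e$-component of a vector field and vanishes on $\partial\Omega$. The difference quotient across an edge is $\nabla_h$, and $\operatorname{div}_h=-\nabla_h^*$.

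Let $(Aw)_e$ be the mean of $w$ over the four edges with midpoints $x_e+\frac h2(\pm1,\pm1)$. These edges are perpendicular to $e$. The interpolated field and the componentwise projection of [8, (56)–(59), (64)] are

$$(Jw)_e=w_e\mathbf n_e+(Aw)_e\boldsymbol\tau_e,\qquad(Pw)_e=\frac{w_e}{\max\{1,|(Jw)_e|\}}.$$

Throughout, $q\ge1$, $0<\eta\le1$, $\theta\in\{0,1\}$ and $\kappa:=q(1-\eta)$.

> **Algorithm 1** (Pre-dual splitting on the staggered grid)
>
> 1. Choose edge functions $t^0,y^0$ and set $k:=1$.
> 2. Solve for $s^k$ the linear system $q(s^k+\theta y^{k-1}-\eta t^{k-1})=\nabla_hu^k$, where $u^k=f_h+\operatorname{div}_hs^k$.
> 3. Set $w^k=s^k+\theta y^{k-1}$, $t^k=Pw^k$ and $y^k=w^k-t^k$.
> 4. Increase $k$ by one and go to step 2.

For $\theta=0$ this is the penalty method [8, (63)–(64)] with damping $\eta$. For $\theta=\eta=1$ it is the augmented Lagrangian method [8, Algorithm 4] with the same staggered projection and with multiplier $qy^k$.

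The fixed points $(t,y)$ correspond to the solutions $(u,w)$ of

$$t=Pw,\quad y=w-t,\qquad\nabla_hu=\kappa w+\eta qy,\qquad u=f_h+\operatorname{div}_h(w-\theta y).\tag{3}$$

**Remark.** The map $P$ is not non-expansive. Let $w$ equal $1$ on an interior edge $e$, $\frac12$ on one of its four neighbours $e'$, and $0$ elsewhere. A small change of $w_{e'}$ changes $(Pw)_{e'}$ by the same amount and also changes $(Pw)_e$. The contraction argument of [8, Theorem 3.1] thus does not transfer to the grid.

The algorithm commutes with the reflections, so we may regard it as running on $\mathbb T$. Sums over the cells or edges of $\mathbb T$ carry the weight $h^2/4$. The edges then have total mass 2, and $TV(u)=\|\nabla_hu\|_1$ for cell functions.

The operator $A$ is symmetric. Its square is convolution with the nine-point stencil $\frac1{16}(1,2,1)\otimes(1,2,1)$. Hence

$$L:=I-A^2$$

also acts on cell functions, commutes with $\nabla_h$ and $\operatorname{div}_h$, and satisfies $0\le L\le I$.

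### 2.2. An identity for the componentwise projection

Given $w$, let $\mathbf T$ be the pointwise projection of $Jw$ onto the unit disc. Put

$$\mathbf Y=Jw-\mathbf T,\qquad t=Pw=\mathbf T\cdot\mathbf n,\qquad y=w-t=\mathbf Y\cdot\mathbf n,\qquad d=At-\mathbf T\cdot\boldsymbol\tau.$$

The defect $d$ measures the failure of interpolation and projection to commute. We have

$$Jt=\mathbf T+d\boldsymbol\tau,\qquad Jy=\mathbf Y-d\boldsymbol\tau,\qquad|t|\le1,\qquad yt\ge0.\tag{4}$$

On vector fields, $A$ acts on each Cartesian component.

**Lemma 2.1.** *Let $\ell:=\langle y,Lt\rangle$. Then*

$$\ell=\|d\|^2+\langle\mathbf Y,\mathbf T-A\mathbf T\rangle,\qquad\mathbf Y\cdot(\mathbf T-A\mathbf T)\ge\tfrac12|\mathbf Y|\,|\mathbf T-A\mathbf T|^2.\tag{5}$$

*Moreover, for every edge function $z$,*

$$\|\mathbf Y\|_1\le2\langle y,t\rangle+\sqrt{2\ell}\,\big(1+\|\mathbf Y\|_1^{1/2}\big),\tag{6}$$

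$$2\langle y,z\rangle\le\|\mathbf Y\|_1\big(\|Jz\|_\infty+\|Lz\|_\infty\big)+\sqrt\ell\,\|z\|,\tag{7}$$

$$2\langle t,z\rangle\le\|Jz\|_1+\|Lz\|_1+\sqrt\ell\,\|z\|.\tag{8}$$

*Proof.* Neighbouring edges are perpendicular. Therefore $(A\mathbf T)\cdot\mathbf n=A(\mathbf T\cdot\boldsymbol\tau)=A^2t-Ad$ and $(A\mathbf T)\cdot\boldsymbol\tau=At$. Since $\mathbf Y\cdot\boldsymbol\tau=Ay+d$, we obtain pointwise

$$\mathbf Y\cdot(\mathbf T-A\mathbf T)=y\,Lt-d^2+(y\,Ad-d\,Ay).\tag{9}$$

The last bracket sums to zero because $A$ is symmetric. Where $\mathbf Y\ne0$ we have $\mathbf Y=|\mathbf Y|\mathbf T$ and $|A\mathbf T|\le1=|\mathbf T|$, so $|\mathbf T-A\mathbf T|^2\le2\mathbf T\cdot(\mathbf T-A\mathbf T)$. This proves (5).

Next, $|\mathbf Y|=\mathbf Y\cdot\mathbf T=yt+(Ay+d)\,\mathbf T\cdot\boldsymbol\tau$. Summing and using the symmetry of $A$ gives

$$\|\mathbf Y\|_1=2\langle y,t\rangle+\langle y,(A\mathbf T-\mathbf T)\cdot\mathbf n\rangle+\langle d,\mathbf T\cdot\boldsymbol\tau\rangle.\tag{10}$$

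Now (6) follows from (5) and the Cauchy–Schwarz inequality.

Finally, $2\langle v,z\rangle=\langle Jv,Jz\rangle+\langle v,Lz\rangle$ for all edge functions $v,z$. Taking $v=y$ and $v=t$ and using (4) gives (7) and (8). ∎

## 3. Mesh-independent convergence below the threshold

For $K\ge1$ write $\operatorname{av}a^k=K^{-1}\sum_{k=1}^Ka^k$, and set

$$E_K^2=\operatorname{av}\|u^k-\bar u\|^2,\qquad\rho=\frac{q^2\,(1+\|t^0\|^2+\|y^0\|^2)}K.$$

The quantity $E_K$ bounds the error of the averaged image and of the best iterate. If $u^k$ converges, then $E_K$ tends to the error of the limit.

**Theorem 3.1.** *Let $0\le\sigma\le1$, $f\in\mathcal B_\sigma(M)$ and $\rho\le1$. Then*

$$E_K^2\le C\Big[(qh^{1+\sigma}+\rho)^{1/3}+q(1-\eta)+(1-\theta)\,q^{-1/2}\Big],$$

*where $C$ depends only on $M$.*

The last two terms are the damping error and the penalization error. For sequences of parameters we assume that they vanish:

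$$h\to0,\qquad q(1-\eta)\to0,\qquad(1-\theta)/q\to0.\tag{11}$$

For the augmented Lagrangian method, (11) just says $h\to0$.

For general data let $\omega_f(h)=\sup_{|\xi|\le2h}\|f(\cdot+\xi)-f\|$.

**Theorem 3.2.** *Let $f\in L^2(\Omega)$. If (11) holds, $\rho\to0$ and $q\,\omega_f(h)^2\to0$, then $E_K\to0$.*

The last condition holds for $f\in H^1(\Omega)$ when $qh^2\to0$. It holds for every $f\in L^2(\Omega)$ when $q$ is fixed, which (11) allows for the augmented Lagrangian method.

The proofs need a standard consistency estimate. A subscript $\epsilon$ denotes convolution with a smooth, even, non-negative mollifier of radius $\epsilon$.

**Lemma 3.3.** *Let $h\le\epsilon\le1$. Let $z_e$ be the mean of $\bar{\mathbf s}_\epsilon\cdot\mathbf n_e$ over $e$, and let $g=\nabla_h\Pi_h\bar u_\epsilon$. Then $\operatorname{div}_hz=\Pi_h(\bar u-f)_\epsilon$, and*

$$\|Jz\|_\infty+\|Lz\|_\infty\le1+C\frac{h^2}{\epsilon^2},\qquad\|Jg\|_1+\|Lg\|_1\le\Big(2+C\frac{h^2}{\epsilon^2}\Big)TV(\bar u).$$

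*Proof.* The first claim is the divergence theorem.

Each of $z_e$, $(Az)_e$ and $(A^2z)_e$ is an average of the corresponding component of $\bar{\mathbf s}_\epsilon$. The averaging measure is symmetric about $x_e$ and supported in $B(x_e,3h)$. The same holds for $g$ and $\nabla\bar u_\epsilon$. By Taylor's formula, two such averages of a function $\phi$ differ by at most $Ch^2\sup_{B(x_e,3h)}|D^2\phi|$.

Compare with the mean over the square of side $h$ centred at $x_e$. For $z$, use $|\bar{\mathbf s}_\epsilon|\le1$ and $|D^2\bar{\mathbf s}_\epsilon|\le C\epsilon^{-2}$. For $g$, the squares cover $\mathbb T$ twice and $\|\nabla\bar u_\epsilon\|_1\le TV(\bar u)$. In addition,

$$\sup_{B(x_e,3h)}|D^3\bar u_\epsilon|\le C\epsilon^{-4}|\mathcal D\bar u|(B(x_e,4\epsilon)),$$

and the weighted sum of the right-hand side over $e$ is at most $C\epsilon^{-2}TV(\bar u)$. ∎

*Proof of Theorems 3.1 and 3.2.* In Steps 1 and 2 we assume only $\|f\|\le M$ and $\rho\le1$. Put $\hat u=\operatorname{av}u^k$. With $\mathbf Y^k$ and $\ell^k$ associated with $w^k$, put

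$$V=q\operatorname{av}\|\mathbf Y^k\|_1,\qquad\Lambda=q^2\operatorname{av}\ell^k.$$

*Step 1: Two energy estimates.* Let $G\in\{I,L\}$ and $|v|_G^2=\langle v,Gv\rangle$. Since $G$ commutes with $\operatorname{div}_h$,

$$\langle u^k,G(u^k-f_h)\rangle=-q\,\langle w^k-\eta t^{k-1},G(w^k-\theta y^{k-1})\rangle.$$

We use the identity

$$2\langle w-a,G(w-b)\rangle=|w|_G^2+|w-a-b|_G^2-|a|_G^2-|b|_G^2$$

together with $w^k=t^k+y^k$. With $H_G^k=|t^k|_G^2+|y^k|_G^2$, this gives

$$\tfrac q2(H_G^k-H_G^{k-1})+q\langle y^k,Gt^k\rangle+\langle u^k,G(u^k-f_h)\rangle\le0.$$

Averaging over $k$, first with $G=I$ and then with $G=L$, we find

$$\tfrac q{2K}\|y^K\|^2+q\operatorname{av}\langle y^k,t^k\rangle+\operatorname{av}\langle u^k,u^k-f_h\rangle\le\rho,\tag{12}$$

$$\Lambda\le\rho+q\operatorname{av}\langle u^k,L(f_h-u^k)\rangle.\tag{13}$$

By (12) and (4), the quantities $\operatorname{av}\|u^k\|^2$, $q\operatorname{av}\langle y^k,t^k\rangle$ and $\|y^K\|^2/K$ are bounded by $C$. In particular $E_K\le C$, so we may assume $\kappa\le1$. From (6) and $q\ge1$ we get

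$$V\le2q\operatorname{av}\langle y^k,t^k\rangle+\sqrt{2\Lambda}\,(1+\sqrt V).\tag{14}$$

The algorithm gives $\nabla_hu^k=qy^k+q(t^k-t^{k-1})+\kappa t^{k-1}$ and $s^k=t^k+y^k-\theta y^{k-1}$. Averaging these relations yields

$$\|\nabla_h\hat u-q\operatorname{av}y^k\|\le C(\rho+\kappa),\qquad\big\|\operatorname{av}\big(s^k-t^k-(1-\theta)y^k\big)\big\|\le C\sqrt\rho.\tag{15}$$

In particular $TV(\hat u)\le V+C$.

*Step 2: The error when $V\le C$.* Take $z$ and $g$ from Lemma 3.3. Expanding $\|u^k-\bar u\|^2=\langle(u^k-f)+(f-\bar u),u^k-\bar u\rangle$ and using (2), we obtain

$$E_K^2=\operatorname{av}\langle u^k,u^k-f_h\rangle+\langle z,\nabla_h\hat u\rangle+\langle\operatorname{av}s^k,g\rangle-TV(\bar u)+R_\epsilon,$$

where

$$R_\epsilon=\langle f-\bar u,\hat u-\hat u_\epsilon\rangle+\langle f-f_h,\bar u\rangle+\langle f_h-\hat u,\bar u-\bar u_\epsilon\rangle.$$

By (12) and (14),

$$\operatorname{av}\langle u^k,u^k-f_h\rangle\le-\tfrac12V+C(\rho+\sqrt\Lambda).$$

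By (15), (7) and Lemma 3.3,

$$\langle z,\nabla_h\hat u\rangle\le\tfrac12V+C\big(h^2\epsilon^{-2}+\sqrt\Lambda+\rho+\kappa\big).$$

By (15), (8) and Lemma 3.3,

$$\langle\operatorname{av}s^k,g\rangle\le TV(\bar u)+C\big(h^2\epsilon^{-2}+(\sqrt\Lambda+\sqrt\rho)\|g\|+(1-\theta)q^{-1}\|g\|_\infty\big).$$

The leading terms cancel, and we are left with

$$E_K^2\le C\Big[(\sqrt\Lambda+\sqrt\rho)(1+\|g\|)+\kappa+\frac{h^2}{\epsilon^2}+\frac{1-\theta}q\|g\|_\infty\Big]+R_\epsilon.\tag{16}$$

*Step 3: Proof of Theorem 3.1.* Let $\delta=qh^{1+\sigma}+\rho$. Since $E_K\le C$, we may assume that $\delta$ is small. If $a_\xi$ are the weights of the stencil of $A^2$, then

$$\langle\hat u,Lf_h\rangle=\tfrac12\sum_\xi a_\xi\big\langle\hat u(\cdot+\xi)-\hat u,\,f_h(\cdot+\xi)-f_h\big\rangle\le Ch^{1+\sigma}TV(\hat u).$$

As $L\ge0$, (13) gives $\Lambda\le C\delta(1+V)$. Then (14) gives $V\le C+C\sqrt\delta\,(1+V)$. Hence $V\le C$ and $\Lambda\le C\delta$.

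The functions $f$, $f_h$ and $\bar u$ are bounded by $M$, and $\|v-v_\epsilon\|_1\le\epsilon\,TV(v)$. Also

$$\langle f-f_h,\bar u\rangle=\langle f,\bar u-\Pi_h\bar u\rangle,\qquad\langle\hat u,\bar u-\bar u_\epsilon\rangle=\langle\hat u-\hat u_\epsilon,\bar u\rangle.$$

With the Poincaré inequality on cells, these facts give $|R_\epsilon|\le C\epsilon$. Further, $\|g\|_1\le C$ and $\|g\|_\infty\le C/\epsilon$, so $\|g\|\le C\epsilon^{-1/2}$. Since $h^2\le\delta$, (16) becomes

$$E_K^2\le C\Big[\sqrt{\delta/\epsilon}+\kappa+\frac\delta{\epsilon^2}+\frac{1-\theta}{q\epsilon}+\epsilon\Big].$$

The choice $\epsilon=\max\{\delta^{1/3},(1-\theta)q^{-1/2}\}\in[h,1]$ proves the theorem.

*Step 4: Proof of Theorem 3.2.* We have $\langle u,L(f_h-u)\rangle\le\frac14\langle f_h,Lf_h\rangle\le\omega_f(h)^2$ for every cell function $u$. Thus $\Lambda\to0$ by (13), and $V\le C$ by (14). Moreover,

$$|R_\epsilon|\le C\big(\|f-f_\epsilon\|+\|\bar u-\bar u_\epsilon\|+\|f-f_h\|\big).$$

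For fixed $\epsilon$, $g$ is uniformly bounded, so the bracket in (16) tends to zero. Letting $\epsilon\to0$ afterwards completes the proof. ∎

## 4. Spurious fixed points

The constructions use the following scalar function. For $|b|<1$ and $w\ge\sqrt{1-b^2}$, the map $w\mapsto w-w/\sqrt{w^2+b^2}$ starts at $0$ and has derivative in $[1-b^2,1]$. Denote its inverse by $\gamma\mapsto S(b,\gamma)$. Then $S$ is continuous, $S-\gamma$ is non-decreasing in $\gamma$, and

$$\sqrt{1-b^2}+\gamma\le S(b,\gamma)\le\sqrt{1-b^2}+\frac\gamma{1-b^2}.\tag{17}$$

If $w_e=S((Aw)_e,\gamma)$, then $(w-Pw)_e=\gamma$. If $|(Jw)_e|\le1$, then $(w-Pw)_e=0$.

### 4.1. Sharpness of the threshold

**Theorem 4.1.** *There are absolute constants $M_0,h_0,c,C>0$ with the following property. Let $0\le\sigma\le1$, $h\le h_0$ and $\kappa\le1$. Then there are $f\in\mathcal B_\sigma(M_0)$ and a fixed point of Algorithm 1 for $f$ whose image $u$ satisfies*

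$$\|u-\bar u\|\ge c\min\{1,qh^{1+\sigma}\}-C(h+\kappa).$$

The datum may depend on $h$ and the parameters. The theorem includes the damped method $\eta<1$, which is a strict contraction in function space.

*Proof. Step 1: A misaligned unit gradient.* Solve

$$\partial_1\psi=\sqrt{1-(\partial_2\psi)^2},\qquad\psi(0,x_2)=\tfrac1{20}\cos\pi x_2$$

on $[0,1]\times\mathbb R$. The characteristics are $x_2=\xi+x_1p(\xi)/\sqrt{1-p(\xi)^2}$ with $p(\xi)=-\frac\pi{20}\sin\pi\xi$. They do not cross, because $|p'|(1-p^2)^{-3/2}<1$. Hence $\psi$ is smooth, and it is even and 2-periodic in $x_2$. Also $|\partial_2\psi|<\frac12$, and $\partial_2\psi$ does not vanish identically on any vertical line.

Choose a smooth $\chi:[0,1]\to[0,1]$ with $0\le\chi'\le1$ that equals $x_1$ on $[\frac15,\frac45]$ and is constant near $0$ and $1$. Then $\varphi(x)=\psi(\chi(x_1),x_2)$ has a smooth even extension and satisfies $|\nabla\varphi|\le1$. For $\frac15\le x_1\le\frac45$ we have $|\nabla\varphi|=1$ and $\partial_1\varphi\ge\frac12$.

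*Step 2: The discrete field.* Put $\zeta=h^{1+\sigma}$, $\gamma=\min\{\zeta,1/q\}$ and $\lambda=B\zeta$, with $B\ge1$ to be chosen. In this step the constants do not depend on $B$, and $h$ is so small that $B^2h\le1$ and $\lambda\le\frac12$.

Sample $\varphi$ at the cell centres and let $w^0=(1-\lambda)\nabla_h\varphi$. Then $(Jw^0)_e=(1-\lambda)\nabla\varphi(x_e)+O(h^2)$. Call a vertical edge *active* if it lies on a line $x_1=ih\in[\frac14,\frac34]$ with $i$ even. For active $e$, (17) and Taylor's formula give

$$c_e:=S((Aw^0)_e,\gamma)-w^0_e=\frac\lambda{\partial_1\varphi(x_e)}+O(\zeta).$$

Define the cell function $\Phi$ from $(1-\lambda)\varphi$ by adding $hc_e/2$ in the cell to the right of each active edge $e$ and subtracting $hc_e/2$ in the cell to its left. These pairs of cells are disjoint. Let $w=\nabla_h\Phi$.

On an active edge, $w_e=w^0_e+c_e$, and the corrections cancel in $(Aw)_e$. Thus $y=w-Pw$ equals $\gamma$ there.

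On every other edge within distance $2h$ of an active line,

$$(Jw-Jw^0)_e=\nu_e\frac\lambda{\partial_1\varphi(x_e)}\,\mathbf e_1+O(\zeta).$$

Here $\nu_e\in\{0,-\frac12,-1\}$ for vertical edges and $\nu_e\in\{0,\pm\frac14\}$ for horizontal edges. Consequently

$$|(Jw)_e|^2=1-2\lambda+2\nu_e\lambda+O(\zeta)\le1-\tfrac32\lambda+O(\zeta).$$

On the remaining edges $|Jw|\le1-\lambda+O(\zeta)$. We now fix $B$ so large that $y=0$ on all non-active edges.

*Step 3: The datum.* Let $m=q\gamma=\min\{1,qh^{1+\sigma}\}$. Let $U=U(x_1)$ vanish near $x_1=0$, jump by $mh$ across each active line, and be constant in between. Then $\nabla_hU=qy$, and

$$U=mR+O(h),\qquad R=\tfrac12\min\{(x_1-\tfrac14)_+,\tfrac12\}.$$

Define

$$u=\eta U+\kappa\Phi,\qquad s=w-\theta y,\qquad f_h=u-\operatorname{div}_hs.$$

Then (3) holds. Moreover $s=\nabla_h\varphi+O(\zeta)$ and $u=mR+O(h+\kappa)$.

The function $f^0=\eta mR+\kappa\varphi-\Delta\varphi$ has bounded Lipschitz norm, and $f_h-\Pi_hf^0=O(h^\sigma)$. Fix a Lipschitz function on the unit square with mean one and zero boundary values. On each cell, add to $f^0$ a rescaled copy of this function multiplied by $f_h-\Pi_hf^0$. The resulting $f$ satisfies $\Pi_hf=f_h$. The added term has size $O(h^\sigma)$ and Lipschitz constant $O(h^{\sigma-1})$. Hence $f\in\mathcal B_\sigma(M_0)$ for an absolute $M_0$.

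*Step 4: The distance from $\bar u$.* We have $f-u=(f-f_h)-\operatorname{div}_hs$. Summation by parts, the bound $\|\nabla_h\Pi_h\bar u\|_1\le C\,TV(\bar u)$ and the Poincaré inequality on cells give

$$|\langle f-u+\Delta\varphi,\bar u\rangle|\le Ch.$$

Choose $\xi\in C_c^\infty(0,1)$ with $0\le\xi\le1$ and $\xi=1$ on $[\frac14,\frac34]$. Put $\mathbf X=\xi(x_1)(\mathbf e_1-\nabla\varphi)$. The field $\nabla\varphi+\mathbf X$ has length at most 1 and zero normal trace. By (2),

$$-\langle\Delta\varphi+\operatorname{div}\mathbf X,\bar u\rangle\le TV(\bar u)=\langle f-\bar u,\bar u\rangle\le\langle u-\bar u,\bar u\rangle-\langle\Delta\varphi,\bar u\rangle+Ch.$$

Cancel the terms with $\Delta\varphi$, and replace $\bar u$ by $mR$ on the left. This gives

$$m\int_\Omega\mathbf X\cdot\nabla R\le C\big(\|u-\bar u\|+h+\kappa\big).$$

The integral equals $\frac12\int_{\{1/4<x_1<3/4\}}(1-\partial_1\varphi)$, which is a positive absolute constant. ∎

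Define the worst asymptotic error by

$$\mathcal W(\sigma,M)=\sup_{f\in\mathcal B_\sigma(M)}\ \sup_{t^0,y^0}\ \limsup_{K\to\infty}E_K.$$

**Corollary 4.2 (Sharp threshold).** *Let $0\le\sigma\le1$ and $M\ge M_0$. Along any sequence of parameters satisfying (11),*

$$\mathcal W(\sigma,M)\to0\quad\Longleftrightarrow\quad qh^{1+\sigma}\to0.$$

*Proof.* For sufficiency, let $K\to\infty$ in Theorem 3.1. For necessity, start the algorithm at the fixed point of Theorem 4.1. ∎

### 4.2. A straight edge

Failure is not confined to data that vary with the grid. Let $N$ be even and

$$f=a\operatorname{sgn}(x_1-\tfrac12),\qquad a>0,$$

so that $f_h=f$. The solution of (1) with regularization parameter $\beta$ is $(a-2\beta)_+\operatorname{sgn}(x_1-\frac12)$. A dual field is $\min\{\beta,a/2\}(1-|2x_1-1|)\mathbf e_1$. The algorithm is meant to compute the case $\beta=1$.

**Theorem 4.3.** *For each $\beta\in(0,1)$ there are $c_\beta,C_\beta>0$ with the following property. Let $\eta=1$, $\theta\in\{0,1\}$ and $a>2\beta$. Let $N$ be even and sufficiently large, depending on $a$ and $\beta$, and suppose that*

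$$c_\beta\,qh^2\ge a-2\beta.$$

*Then Algorithm 1 has a fixed point with image*

$$u=(a-2\beta_h)\operatorname{sgn}(x_1-\tfrac12),\qquad|\beta_h-\beta|\le C_\beta h.$$

*For fixed $h$ and $q$ this fixed point is Lyapunov stable: the iterates stay in any prescribed neighbourhood of it if the initial values are close enough.*

The proof is given in Appendix A.

**Remark.** If $a\ge2$ and $qh^2\to\infty$, every $\beta\in(0,1)$ is eventually admissible. The fixed point equations then fail to determine the regularization parameter. By a diagonal argument, some stable fixed points even converge to $f$ itself. If $qh^2$ is only bounded away from zero, taking $\beta=\frac12$ and $a$ slightly above 1 gives a single datum with spurious limits.

## 5. The marker-and-cell scheme for Bingham flow

Lemma 2.1 depends only on the geometry of the lattice, so it applies to other staggered schemes. Let $\nu>0$ and $\mathbf F\in L^2(\Omega)^2$, and write

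$$D\mathbf v=\tfrac12(\partial_1v_1-\partial_2v_2,\ \partial_2v_1+\partial_1v_2).$$

The stationary Bingham velocity $\bar{\mathbf v}$ is the minimizer of $\int_\Omega\frac\nu2|D\mathbf v|^2+|D\mathbf v|-\mathbf F\cdot\mathbf v$ over divergence-free $\mathbf v\in H_0^1(\Omega)^2$.

In this section grid functions are extended by zero outside $\bar\Omega$, and sums carry the weight $h^2$. Each component is identified with a function that is constant on the squares of side $h$ centred at its nodes. Let $V_h$ be the space of edge functions that vanish on $\partial\Omega$ and satisfy $\operatorname{div}_hv=0$.

Central differences define $D_hv$, with its first component at the cell centres and its second at the vertices. These points form a translate of the lattice of edge midpoints, so $A$, $J$, $L$ and $P$ are defined on them. The stationary equations of a projection or augmented Lagrangian iteration with interpolated norms (compare [13]) are

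$$v\in V_h,\qquad t=P(t+q^{-1}D_hv),\qquad\langle\nu D_hv+t,D_h\phi\rangle=\langle\mathbf F,\phi\rangle\quad\forall\phi\in V_h.\tag{18}$$

**Theorem 5.1.** *Fix any $q>0$. System (18) has a solution for every $h$. For any choice of solutions, $v\to\bar{\mathbf v}$ and $D_hv\to D\bar{\mathbf v}$ strongly in $L^2$ as $h\to0$.*

*Proof.* Summation by parts shows that $4\|D_hv\|^2$ is the squared discrete $H^1$-seminorm of $v$. The last equation in (18) therefore determines $v$ continuously from $t$. Since $|Pw|\le1$, Brouwer's theorem gives existence.

Put $g=D_hv$ and use the notation of section 2.2 for $w=t+g/q$. Then $y=g/q$, and hence $gt\ge0$. Testing with $v$ bounds $\|g\|$. Along a subsequence,

$$v\to\mathbf v^*,\qquad g\rightharpoonup D\mathbf v^*,\qquad t\rightharpoonup\mathbf T^*\quad\text{in }L^2,$$

where $\mathbf v^*\in H_0^1(\Omega)^2$ is divergence-free. Testing with discrete curls of smooth functions and using density, we obtain

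$$\int(\nu D\mathbf v^*+\mathbf T^*)\cdot D\boldsymbol\phi=\int\mathbf F\cdot\boldsymbol\phi\tag{19}$$

for all divergence-free $\boldsymbol\phi\in H_0^1(\Omega)^2$.

Write $v=\operatorname{curl}_h\psi$, where $\psi$ is a vertex function vanishing outside $\Omega$. Let $\xi=\chi^2$ with $\chi\in C_c^\infty(\Omega)$ and $0\le\chi\le1$. Test (18) with $\phi=\operatorname{curl}_h(\xi L\psi)$. Since $\|L\psi\|+\|Lv\|\le Ch$, the discrete product rule gives $\|\phi\|+\|D_h\phi-\xi Lg\|\le Ch$.

The commutator of $A$ with multiplication by $\chi$ or $\xi$ has norm $O(h)$. Hence

$$\nu\langle\chi g,L(\chi g)\rangle+q\langle\xi y,Lt\rangle=O(h).$$

The first term is non-negative. Multiplying (9) by $\xi$, summing, and using the inequality in (5), we find

$$\langle\xi,d^2\rangle+\big\langle\xi,|\mathbf Y|\,|\mathbf T-A\mathbf T|^2\big\rangle\le Ch.$$

The derivation of (10), with the weight $\xi$ inserted, now gives $\langle\xi,|\mathbf Y|\rangle=2\langle\xi y,t\rangle+O(\sqrt h)$.

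On each of the two sublattices, $Jt\rightharpoonup\mathbf T^*$ and $Jg\rightharpoonup D\mathbf v^*$. By (4) and lower semicontinuity, $|\mathbf T^*|\le1$ and $\int\xi|D\mathbf v^*|\le\liminf\langle g,t\rangle$. Letting $\xi\uparrow1$ and using (19),

$$\nu\|D\mathbf v^*\|^2+\int|D\mathbf v^*|\le\lim\big(\nu\|g\|^2+\langle g,t\rangle\big)=\int\mathbf F\cdot\mathbf v^*=\nu\|D\mathbf v^*\|^2+\int\mathbf T^*\cdot D\mathbf v^*.$$

Equality must hold throughout. Thus $\mathbf T^*\cdot D\mathbf v^*=|D\mathbf v^*|$ and $\|g\|\to\|D\mathbf v^*\|$. With (19), this shows that $\mathbf v^*=\bar{\mathbf v}$ and that $g$ converges strongly. Uniqueness of $\bar{\mathbf v}$ gives convergence of the whole family. ∎

## 6. Conclusion

On the staggered grid, the pre-dual splitting methods lose the non-expansiveness on which their function space analysis rests. The identity (5) compensates for this, up to a limit on the penalty parameter. Under (11), convergence for all initial values, uniformly on bounded sets of data of Hölder regularity $\sigma$, holds exactly when $qh^{1+\sigma}\to0$. In particular, the augmented Lagrangian method with a mesh-independent $q$ converges, while unlimited continuation in $q$ admits stable spurious solutions.

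Several questions remain open:

- The exponents in the error bound of Theorem 3.1 are not claimed to be optimal.
- We bound the iterates in mean square and do not prove that they converge on a fixed grid.
- The negative results use specially chosen initial values. They do not show that a spurious fixed point is reached from $t^0=y^0=0$.
- For a single bounded datum with jumps, we do not settle the range in which $qh\not\to0$ but $qh^2\to0$.

## Appendix A. Proof of Theorem 4.3

Let $\Gamma=\{x_1=\frac12\}$ and $\xi=|x_1-\frac12|$. The signs $+$ and $-$ refer to the right and left halves of $\Omega$. In Steps 1 to 3, constants depend only on $\beta$.

*Step 1: The field on $\Gamma$.* Choose $0\le b\in C_c^\infty(0,1)$ such that $p=\sqrt{1-b^2}$ satisfies

$$p\ge\beta/2,\qquad\int_0^1p=\beta,\qquad\int_0^1|p-\beta|\le\beta/100.$$

A suitable multiple of a cutoff function equal to 1 on most of $(0,1)$ has these properties. Since $b'=0$ wherever $b=0$, compactness gives two further facts. First, $|b'|\le\beta^2/2+Cb^2$. Second, for a small fixed $\mu>0$ the function $m=pbb'/(b^2+\mu)$ satisfies $|bm-pb'|\le\beta p$.

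On the horizontal edges of the two columns adjacent to $\Gamma$, at height $jh$, put

$$w=b_j^\pm:=b(jh)\pm\tfrac h2m(jh).$$

On the $j$-th edge of $\Gamma$ we then have $Aw=\bar b_j:=\frac12\big(b(jh)+b((j-1)h)\big)$. There we set

$$w_j=S(\bar b_j,\gamma),\qquad s_j=w_j-\theta\gamma,\qquad\beta_h=h\sum_{j=1}^Ns_j,$$

where $\gamma>0$ solves

$$qh\gamma=2(a-2\beta_h).\tag{A.1}$$

The number $\beta_h$ is continuous and non-decreasing in $\gamma$, and it equals $\beta+O(h^2)$ at $\gamma=0$. For large $N$, (A.1) therefore has a unique solution, and

$$\gamma\le\frac{3(a-2\beta)}{qh}\le3c_\beta h.$$

We take $c_\beta\le1$ and write $\varepsilon=\gamma+h^2$. By (17), $w_j$ and $s_j$ equal $p+O(\varepsilon)$ at the edge midpoints, and $\beta_h=\beta+O(\varepsilon)$.

*Step 2: Extension to $\Omega$.* Let $r_j^\pm=s_j-\beta_h\mp(b_j^\pm-b_{j-1}^\pm)$, so that $\sum_jr_j^\pm=0$. Let $\chi(\xi)=\min\{1,2-4\xi\}$. On the vertical edges of row $j$ at distance $\xi\ge h$ from $\Gamma$, put

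$$w=\beta_h(1-2\xi)+\chi(\xi)\,r_j^\pm.$$

On the horizontal edges at height $jh$ that lie between the distances $\xi\ge h$ and $\xi+h$, put

$$w=\mp\big(\chi(\xi+h)-\chi(\xi)\big)\sum_{l\le j}r_l^\pm.$$

Let $s=w$ off $\Gamma$. These values vanish on $\partial\Omega$, and substitution gives $\operatorname{div}_hs=\mp2\beta_h=u-f$ in every cell. By (A.1), $\nabla_hu$ equals $q\gamma$ on $\Gamma$ and vanishes elsewhere. To obtain (3), it remains to show that $|Jw|<1$ on all interior edges off $\Gamma$.

*Step 3: The constraint off $\Gamma$.* There are three cases.

(i) On the horizontal edges adjacent to $\Gamma$, we have $Aw=p-\beta h\mp\frac h2b'+O(\varepsilon)$. Hence

$$|Jw|^2=1-2\beta ph\pm h(bm-pb')+O(\varepsilon)\le1-\tfrac12\beta^2h+O(\varepsilon).$$

(ii) On the other edges with $0<\xi\le\frac15$, the first component of $Jw$ is $p-2\beta_h\xi\mp hb'+O(\varepsilon)$, with $\xi\ge h$. The second has modulus at most $b/2+O(h)$. If the first component is negative, it is at least $-\frac12$, and $|Jw|<1$. Otherwise

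$$|Jw|^2\le1-4\beta ph+2h|b'|-\tfrac12b^2+O(\varepsilon)\le1-\beta^2h+O(\varepsilon).$$

(iii) For $\xi>\frac15$, the first component is $\beta(1-2\xi)+\chi(\xi)(p-\beta)+O(h)$. Its modulus is at most $1-2\beta/5+O(h)$. The second has modulus at most $4\int|p-\beta|+O(h)\le\beta/25+O(h)$.

In all three cases $|Jw|<1$ once $c_\beta$ and $h$ are small. This gives the fixed point, which we denote by $w^*$.

*Step 4: Stability.* Fix $h$ and $q$, and let $\mathcal R=(I-q^{-1}\nabla_h\operatorname{div}_h)^{-1}$, so that $0\le\mathcal R\le I$. The iteration reads

$$w^{k+1}=\mathcal R(w^k-y^k)+\theta(I-\mathcal R)y^k+q^{-1}\mathcal R\nabla_hf.$$

Let $X_1$ consist of the edge functions whose values on vertical edges are even, and on horizontal edges odd, under reflection in $\Gamma$. Let $X_2$ consist of those with the opposite parities. These spaces are orthogonal complements, and both are invariant under $\mathcal R$. Write $w=v+z$ with $v\in X_1$ and $z\in X_2$. On $\Gamma$ we have $z=0$ and $Av=0$.

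Near $w^*$, the function $y=w-Pw$ is supported on $\Gamma$. It therefore belongs to $X_1$, as does $\nabla_hf$. The iteration takes the form

$$z^{k+1}=\mathcal Rz^k,\qquad v^{k+1}=F(v^k,z^k),$$

where $F$ is Lipschitz continuous.

For fixed $z$, each $y_e$ is a function of $v_e$ with slope in $[0,1]$. The increments $\delta v$ and $\delta y$ thus satisfy $\|\delta v-\delta y\|^2+\|\delta y\|^2\le\|\delta v\|^2$. Since $\mathcal R^2+(I-\mathcal R)^2\le I$, the map $F(\cdot,z)$ is non-expansive.

The sequence $\mathcal R^{k-1}z^1$ converges geometrically to the divergence-free part $z^\infty$ of $z^1$, and $z^*=\mathcal Rz^*$ is divergence-free. Hence

$$\|z^\infty-z^*\|+\sum_{k\ge1}\|\mathcal R^{k-1}z^1-z^\infty\|\le C_{h,q}\|z^1-z^*\|.\tag{A.2}$$

For $z^\infty$ close to $z^*$, the map $F(\cdot,z^\infty)$ has a fixed point $v^\infty$ close to $v^*$. To construct it, solve (A.1) with $Az^\infty$ in place of $\bar b_j$. This changes $\gamma$, $w_j$ and $\beta_h$ continuously. Then restore $\operatorname{div}_hs=2\beta_h$ in the left half by a small change on its interior edges. This is possible because the total flux through $\Gamma$ is $\beta_h$. Finally, reflect the change so that it lies in $X_1$.

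As long as the iterates remain near $w^*$,

$$\|v^{k+1}-v^\infty\|\le\|v^k-v^\infty\|+C\|z^k-z^\infty\|.$$

By (A.2) and induction, they remain in any prescribed neighbourhood if $w^1$ is close enough to $w^*$. Since $w^1$ depends continuously on $(t^0,y^0)$, the fixed point is Lyapunov stable. ∎
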